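# Edge Reversal and the Limits of Multi-Path Bounds for DAG Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the multi-path bound on the response time of a DAG (directed acyclic graph) task can be improved. The setting is work-conserving scheduling on $m$ identical cores, where vertices may finish early. The bound is computed from the *profile* of the task, which records the maximum workload of $k$ disjoint generalized paths for each $k$. For every profile and every $\epsilon>0$, we construct a task with this profile that has two properties for all $m$ at once. First, every work-conserving execution finishes within $1+\epsilon$ times the trivial lower bound $\max\{len, vol/m\}$. Second, after the edges are reversed, the worst-case response time equals the multi-path bound. Hence no smaller safe bound can be computed from the profile. Moreover, every safe bound that is unchanged by edge reversal has worst-case ratio at least $2-1/m$ to the exact worst-case response time, the same as Graham's bound. The constructed tasks can be exponentially large in the number of paths. A second construction gives the ratio $2-O(1/\sqrt m)$ with $O(m^{3/2})$ unit vertices.

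## I. Introduction

Parallel real-time applications are commonly modeled as DAG tasks. To certify a deadline, a designer needs a response time bound that holds for every work-conserving scheduler and for all execution times up to the WCETs (worst-case execution times). Any gap between this bound and the exact worst-case response time is paid for with extra cores.

Graham's bound [1] uses the total workload and the longest path. Multi-path bounds [2]–[4] also use other long paths. He, Guan, Zhao and Lv [5] allowed an arbitrary list of disjoint generalized paths, computed the best list by minimum-cost flow, and showed that the result dominates the earlier bounds. We call their bound *the multi-path bound*. Since its path list is already optimal, any improvement needs either a better formula or more information about the task.

This paper shows that there is no better formula. It also shows that a large class of additional information does not help in the worst case. Path lengths, path covers, the width, and even the complete list of vertex pairs that can execute in parallel all stay the same when every edge is reversed. A safe bound built from such information must cover the worse of the two directions.

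We determine how different the two directions can be. For any prescribed profile, we construct a task on which every work-conserving scheduler comes arbitrarily close to the trivial lower bound, while the reversed task attains the multi-path bound exactly. The same task works for every number of cores. The resulting lower bounds use no complexity assumption and apply to analyses with any running time.

In summary, for work-conserving scheduling on identical cores with early completion, this paper makes four contributions.

- A task with the above two properties is constructed for every profile. Its size can be exponential in the number of paths (Sections IV and V).
- The worst-case response times of the tasks with a given profile are shown to take every value above the trivial lower bound, up to and including the multi-path bound (Section VI-A).
- Every safe reversal-invariant bound is shown to have worst-case ratio at least $2-1/m$, and to over-allocate cores by an unbounded factor (Section VI-B).
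- The ratio $2-O(1/\sqrt m)$ is obtained with tasks of polynomial size and unit WCETs (Section VI-C).

## II. Related Work

Graham [1] proved that two list schedules of one task can differ by the factor $2-1/m$, and by no more. His bound is attained in these examples, so they do not show that it is pessimistic. We need the opposite kind of example, where the bound is large and *every* execution is short.

The multi-path technique was developed in [2]–[5] and extended to conditional tasks in [6]. In [4] and [5], bounds are compared with the optimal makespan, with the trivial lower bound, or with one another. Sun et al. [7] computed exact worst-case response times under list scheduling with an SMT solver and measured pessimism experimentally. The work in [8] adds edges so that paths become longer and the bound decreases. Our construction also adds edges to a set of paths, but it leaves the profile, and hence the bound, unchanged. It is well known that the *optimal* makespan is invariant under reversal (see, e.g., [9]). We know of no earlier result that determines the effect of reversal on the worst work-conserving execution.

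We borrow three tools. The profile is the weighted form of the Greene–Kleitman partition of a partial order [10], whose flow formulation is due to Frank [11]. The capped scaling in Lemma 1 is an idea from unequal probability sampling [12]. The time sharing in Lemma 6 is McNaughton's wrap-around rule [13]. That rule alone shows that the multi-path bound is attained by independent vertices. The difficulty here is to attain the bound on a task whose reverse has no bad execution.

## III. System Model

### A. Task Model

A DAG task is a directed acyclic graph $G=(V,E)$ in which each vertex $v$ has a real WCET $c(v)\ge0$. Its total WCET is $vol(G)>0$, and the largest total WCET of a path is $len(G)$. We omit the usual dummy source and sink. A *generalized path* is a set of vertices that is totally ordered by the ancestor relation. The *reverse* $G^{rev}$ has the same vertices and WCETs, with every edge reversed.

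**Definition 1 (Profile).** Let $W_k(G)$ be the maximum total WCET of at most $k$ disjoint generalized paths. Let $w$ be the least $k$ with $W_k(G)=vol(G)$. The profile of $G$ is $\ell=(\ell_1,\dots,\ell_w)$, where $\ell_k=W_k(G)-W_{k-1}(G)$.

The value $-W_k(G)$ is the minimum cost of a flow of amount $k$ [5], [11], which is convex in $k$. Therefore $\ell_1\ge\dots\ge\ell_w>0$. Conversely, each such sequence is the profile of $w$ independent vertices. We write
$$L=\ell_1=len(G),\qquad C=\ell_1+\dots+\ell_w=vol(G).$$
The tasks $G$ and $G^{rev}$ have the same profile.

### B. Scheduling Model

The task is released at time $0$ on $m$ identical cores, and time is continuous. In an *execution sequence*, each vertex $v$ executes for a total time in $[0,c(v)]$, during finitely many half-open intervals. A vertex with execution time $0$ finishes as soon as its predecessors have finished.

An unfinished vertex is *eligible* if its predecessors have finished, and it *waits* if it is eligible but not executing. Scheduling is *work-conserving*: whenever a vertex waits, all cores are busy. The response time is the time at which the last vertex finishes. Its supremum over all execution sequences is the *worst-case response time* $R(G,m)$.

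**Theorem 1 (Theorem 1 and Algorithm 1 of [5]).** If $G$ has profile $\ell$, then
$$R(G,m)\le B(\ell,m):=L+\min_{0\le j\le m-1}\frac{C-W_{j+1}(G)}{m-j}.\tag{1}$$

Let $LB(\ell,m)=\max\{L,C/m\}$ be the trivial lower bound. The term $j=0$ in (1) is Graham's bound, so
$$LB(\ell,m)\le R(G,m)\le B(\ell,m)\le L+\frac{C-L}{m}\le\Big(2-\frac1m\Big)LB(\ell,m).\tag{2}$$

**Example 1.** Let $G$ have four vertices $v_1,\dots,v_4$ of unit WCET and the edges $(v_1,v_2)$ and $(v_1,v_4)$. Its profile is $(2,1,1)$. For $m=2$, we have $LB=2$ and $B=3$.

In $G^{rev}$, we may execute $v_3$ and $v_4$ together, then $v_2$, and then $v_1$. So $R(G^{rev},2)=3$.

In $G$, both $v_1$ and $v_3$ start at time $0$. Suppose $v_1$ finishes at $t\le1$. While $v_2$ or $v_4$ waits, $v_3$ executes, so each of them waits for at most $1-t$. While $v_3$ waits, $v_2$ executes, so $v_3$ waits for at most $1$. Hence $R(G,2)=2$.

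## IV. Construction of the Task

This section extends Example 1 to an arbitrary profile $\ell$. The constructed task $H$ consists of $w$ paths, called *lanes*, with additional edges between them. Lane $i$ has length $\ell_i$. Its workload is distributed over *windows* of a reference interval $[0,L)$. Each window of lane $i$ is divided into much shorter windows of lane $i+1$.

All intervals of time are half-open. All sets of times are finite unions of such intervals, and $|S|$ denotes the total length of $S$.

### A. The Windows

We first show how to split a vector of densities into two vectors with integer sums. For a vector $y$ and a number $\phi$, let $h(y,\phi)=\sum_j\min\{y_j,\phi\}$.

**Lemma 1.** Let $y$ have entries in $[0,1]$ and a non-integer sum $s$, and let $\theta=\lceil s\rceil-s$. There are nondecreasing maps $x\mapsto x^-$ and $x\mapsto x^+$ from $[0,1]$ to $[0,1]$, applied entrywise to vectors, that satisfy the following conditions.

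1. $\theta x^-+(1-\theta)x^+=x$ for all $x$.
2. The sum of $y^-$ is $\lfloor s\rfloor$, and the sum of $y^+$ is $\lceil s\rceil$.
3. For each $\phi\in[0,1]$, there is one integer $n$ such that $n\phi^\pm\le h(y^\pm,\phi^\pm)\le(n+1)\phi^\pm$ holds for both signs.

*Proof.* The continuous function $\alpha\mapsto\sum_j\min\{1,\alpha y_j\}$ equals $s$ at $\alpha=1$. We claim that it is at least $\lceil s\rceil$ at $\alpha=1/(1-\theta)$. Let $k$ be the number of entries that are at least $1-\theta$. The claim is clear if $k\ge\lceil s\rceil$. Otherwise, the other entries sum to at least
$$s-k=\lceil s\rceil-k-\theta\ge(1-\theta)(\lceil s\rceil-k),$$
and the claim follows.

So the function equals $\lceil s\rceil$ at some $\alpha\in[1,1/(1-\theta)]$. Define
$$x^+=\min\{1,\alpha x\},\qquad x^-=\frac{x-(1-\theta)x^+}{\theta}.$$
Both maps fix $0$ and $1$, and both are nondecreasing because $(1-\theta)\alpha\le1$. Conditions 1 and 2 follow directly. Monotonicity and Condition 1 give
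$$\theta\min\{y_j^-,\phi^-\}+(1-\theta)\min\{y_j^+,\phi^+\}=\min\{y_j,\phi\}.\tag{3}$$

Condition 3 is trivial for $\phi=0$. If $0<\phi\le1/\alpha$, both maps are linear on $[0,\phi]$. Then $h(y^\pm,\phi^\pm)=\phi^\pm h(y,\phi)/\phi$, and we take $n=\lfloor h(y,\phi)/\phi\rfloor$.

If $\phi>1/\alpha$, take $n=\lfloor s\rfloor$. Here $\phi^+=1$ and $h(y^+,\phi^+)=n+1$. Since $\min\{y_j^-,\phi^-\}\ge y_j^-\phi^-$, we have $h(y^-,\phi^-)\ge n\phi^-$. Since $\min\{y_j,\phi\}\le\phi y_j^+$, we have $h(y,\phi)\le(n+1)\phi$. By (3),
$$\theta\,h(y^-,\phi^-)\le(n+1)\big(\phi-(1-\theta)\big)=\theta(n+1)\phi^-.\qquad\blacksquare$$

Fix an integer $K\ge1$. The windows are produced by the call $\mathrm{Build}(1,[0,L),\ell/L)$.

> **Algorithm 1:** $\mathrm{Build}(i,I,y)$
>
> **Input:** a level $i\le w+1$, an interval $I$, and a vector $y=(y_i,\dots,y_w)$, which is empty if $i=w+1$.
>
> 1. If the sum of $y$ is an integer, there is one *part*, $(I,y)$.
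> 2. Otherwise, apply Lemma 1. Let $I^-$ be the first $\theta|I|$ units of $I$ and let $I^+$ be the rest. The parts are $(I^-,y^-)$ and $(I^+,y^+)$.
> 3. For each part $(J,z)$, cut $J$ into $K$ equal intervals. Each of them is a *window* of level $i$ with vector $z$.
> 4. If $i\le w$, call $\mathrm{Build}(i+1,P,(z_{i+1},\dots,z_w))$ for each such window $P$ with vector $z$.

Let $P$ be a window of level $i$ with vector $z$. Its *load* is the integer $\nu(P)=\sum_j z_j$. Windows of level $w+1$ have load $0$. For $i\le w$, we also define the following.

- The *workload* of $P$ is $c_P=z_i|P|$.
- The *head* of $P$ is its first $c_P$ units, and the *tail* is the rest.
- The *children* of $P$ are the windows of level $i+1$ inside $P$.

**Lemma 2.** The windows have the following properties.

1. The windows of each level partition $[0,L)$. The workloads at level $i\le w$ sum to $\ell_i$.
2. Each child of $P$ has length at most $|P|/K$. It either lies in the head and has load $\nu(P)-1$, or lies in the tail and has load $\nu(P)$.
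3. The workloads of $P$ and all its descendants sum to $\nu(P)|P|$.
4. Each window $P$ of level $1$ has $c_P=|P|$ and $\nu(P)\in\{\lfloor C/L\rfloor,\lceil C/L\rceil\}$.

*Proof.* By Condition 1 of Lemma 1, each split preserves the length-weighted sum of every coordinate. This gives Properties 1 and 3.

The vector passed from $P$ to the next level has sum $\nu(P)-z_i$. If $0<z_i<1$, it is split with $\theta=z_i$, and the two parts are the head and the tail. If $z_i$ is $0$ or $1$, the head or the tail is empty. This gives Property 2.

The initial vector has first entry $1$ and sum $C/L$, which gives Property 4. ∎

### B. The DAG

For $j\le w$ and $x\in[0,L]$, define
$$d_j(x)=\Big|\,[0,x)\cap\bigcup_{P=[a,b)\text{ of level }j}[b-c_P,\,b)\,\Big|.$$
This is the workload that lane $j$ completes by time $x$ if it executes as late as possible within each of its windows. The function $d_j$ is nondecreasing and $1$-Lipschitz, and $d_j(L)=\ell_j$.

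**Definition 2 (The Task $H$).** The task $H$ is built in three steps.

1. *Lanes.* For each $j\le w$, cut $[0,\ell_j]$ at the points $d_j(a)$, where $a$ ranges over the endpoints of all windows of level at most $w$. Finitely many further cuts are allowed. Each piece is a vertex whose WCET is its length. Consecutive pieces are joined by an edge, and the resulting path is lane $j$.
2. *Segments.* The *segment* of a window $P=[a,b)$ of level $j$ consists of the vertices of lane $j$ between $d_j(a)$ and $d_j(b)$. Its total WCET is $c_P$.
3. *Cross edges.* Let $[a,b)$ be a window of level $i\le w$ with a nonempty segment. For each $j\ne i$ with $d_j(a)>0$, add an edge from the vertex of lane $j$ that ends at $d_j(a)$ to the first vertex of this segment.

There are at most $(2K)^w$ windows of level $w$. Without further cuts, $H$ therefore has at most $w(2K)^w$ vertices.

**Example 2.** Let $\ell=(2,1,1)$ and $K=1$. Levels 1 and 2 each have the single window $[0,2)$, with workloads $2$ and $1$. Level 3 has the windows $[0,1)$ and $[1,2)$, with workloads $0$ and $1$. Since $d_1(1)=1$ and $d_2(1)=0$, the lanes are $(v_1,v_2)$, $(v_3)$ and $(v_4)$, and the only cross edge is $(v_1,v_4)$. This is the task of Example 1.

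### C. The Profile

**Definition 3 (Plan).** A plan is a list of sets $A_1,\dots,A_w\subseteq[0,L)$ such that $|A_j\cap P|=c_P$ for every window $P$ of level $j$. It executes the vertices of lane $j$ in order, for their full WCETs, on a private core at the times in $A_j$. The *parallelism* at time $x$ is the number of sets containing $x$.

A plan need not be work-conserving.

**Lemma 3.** Every plan respects all edges of $H$. In particular, $H$ is acyclic.

*Proof.* Consider a cross edge from lane $j$ into the segment of $[a,b)$. Since $|A_j\cap[0,a)|\ge d_j(a)$, the predecessor finishes by time $a$. The successor does not start before $a$. Plans exist and all WCETs are positive, so $H$ has no cycle. ∎

The next lemma concentrates the workload evenly on a set of any prescribed length.

**Lemma 4.** For every $\Phi\in[0,L]$, there are a plan and a set $S\subseteq[0,L)$ with $|S|=\Phi$ such that:

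1. $|A_j\cap S|=\min\{\ell_j,\Phi\}$ for all $j$;
2. the parallelism is *balanced* on $S$, i.e., its values at any two points of $S$ differ by at most one.

*Proof.* We prove the following statement by downward induction on $i$. For each call $\mathrm{Build}(i,I,y)$ and each $\phi\in[0,1]$, there are sets $S,A_i,\dots,A_w\subseteq I$ such that:

- the $A_j$ satisfy Definition 3 for the windows inside $I$;
- $|S|=\phi|I|$ and $|A_j\cap S|=\min\{y_j,\phi\}|I|$;
- the parallelism of $A_i,\dots,A_w$ is balanced on $S$.

The lemma is the case $i=1$, $\phi=\Phi/L$. For $i=w+1$, any $S$ of the right length works.

Let $i\le w$. First consider one window $P$ of level $i$ with vector $z$, and any $\psi\in[0,1]$. The induction hypothesis gives $S,A_{i+1},\dots,A_w\subseteq P$ with $|S|=\psi|P|$. Choose $A_i$ of length $z_i|P|$ by filling first the points of $S$ with the smallest parallelism, then the rest of $S$, and then $P\setminus S$. Then $|A_i\cap S|=\min\{z_i,\psi\}|P|$, and the parallelism stays balanced on $S$. If $\psi>0$, its average on $S$ is $h(z,\psi)/\psi$.

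Now take the union of these sets over the level-$i$ windows of $I$. If $I$ is not split, use $\psi=\phi$ in all of them. Otherwise, use $\psi=\phi^-$ in $I^-$ and $\psi=\phi^+$ in $I^+$. The lengths are correct by Condition 1 of Lemma 1 and by (3).

In the windows with $\psi>0$, the averages lie in one common interval $[n,n+1]$ with $n$ an integer. This is clear without a split, and is Condition 3 otherwise. A balanced integer function with average in $[n,n+1]$ takes only the values $n$ and $n+1$. So the union is balanced. ∎

**Lemma 5.** The profile of $H$ is $\ell$.

*Proof.* We have $vol(H)=C$, and the first $k$ lanes give $W_k(H)\ge\ell_1+\dots+\ell_k$. For $k<w$, apply Lemma 4 with $\Phi=\ell_{k+1}$. The plan executes the workload $k\Phi+\sum_{j>k}\ell_j$ during $S$.

By Lemma 3, every generalized path executes sequentially in the plan. So any $k$ generalized paths account for at most $k\Phi$ of this workload, and the vertices outside them have total WCET at least $\sum_{j>k}\ell_j$. Hence $W_k(H)\le\ell_1+\dots+\ell_k$. ∎

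## V. The Response Times in the Two Directions

Section V-A constructs a long execution sequence of $H^{rev}$. Section V-B shows that all execution sequences of $H$ are short. Section V-C combines the two.

### A. The Reversed Task

**Lemma 6.** For every $m\ge1$, $R(H^{rev},m)=B(\ell,m)$.

*Proof.* Let $F=B(\ell,m)-L$. By Theorem 1 and Lemma 5, it suffices to find an execution sequence with response time at least $L+F$. If $F=0$, any sequence with full WCETs will do. Assume $F>0$. We first show that
$$\sum_{j\ge2}\min\{\ell_j,F\}\ge mF.\tag{4}$$
Let $k$ be the number of indices $j\ge2$ with $\ell_j>F$. If $k\ge m$, then (4) is clear. Otherwise, its left side is $kF+C-W_{k+1}(H)$, and $C-W_{k+1}(H)\ge(m-k)F$ by (1).

Apply Lemma 4 with $\Phi=\min\{F,L\}$. Note that $\min\{\ell_j,\Phi\}=\min\{\ell_j,F\}$. Since $A_1=[0,L)$, the parallelism of lanes $2,\dots,w$ is balanced on $S$. By (4), its average is at least $m$. So it is at least $m$ at every point of $S$.

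**The sequence.** Vertices of lane 1 execute for their WCETs. Every other vertex executes for the amount of time that the plan gives it during $S$. We process the level-1 windows from last to first, with two phases for each window $P$.

1. Cut $S\cap P$ into intervals, in each of which the plan executes a fixed set of vertices outside lane 1. Process these intervals from last to first. An interval of length $\delta$ with $n\ge m$ such vertices becomes $n$ slots of length $\delta/m$. Number the vertices modulo $n$, and execute vertices $k,\dots,k+m-1$ in slot $k$. Each vertex receives time $\delta$.
2. Execute the segment of $P$, which belongs to lane 1, alone and in reverse order.

**Precedence.** Let $u$ be an ancestor of $v$ in $H$, both with positive execution time. We need $v$ to finish before $u$ starts. The plan executes each vertex within one level-1 window, and it finishes $u$ before it starts $v$. If the two windows differ, the order is correct.

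Suppose both vertices belong to the same window $P$. Edges that enter the segment of $P$ come from earlier level-1 windows. So if $v$ is in lane 1, then $u$ is too, and Phase 2 orders them correctly. If only $u$ is in lane 1, then $v$ finishes in Phase 1. If neither is in lane 1, the order of the intervals in Phase 1 is correct.

**Work conservation.** All cores are busy in Phase 1. In Phase 2, every other unfinished vertex with positive execution time lies earlier in the same segment or belongs to an earlier level-1 window. By the cross edges, it is an ancestor in $H$ of the executing vertex. So it is not eligible in $H^{rev}$.

The response time is $L+\frac1m\sum_{j\ge2}\min\{\ell_j,F\}$, which is at least $L+F$ by (4). ∎

### B. The Original Task

Fix $m$ and an arbitrary execution sequence of $H$, with response time $R$. A lane is *active* if it has an eligible vertex.

Let $q_j(t)$ be the total WCET of the vertices of lane $j$ that have finished by time $t$, plus the time received so far by its first unfinished vertex. This function is nondecreasing, grows at rate one while lane $j$ executes, and jumps when a vertex finishes early. The vertex that ends at a cut point $d$ has finished if and only if $q_j(t)\ge d$.

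**Definition 4 (Clock).** For $t\in[0,R)$, the clock is
$$p(t)=\max\{x\in[0,L]: d_j(x)\le q_j(t)\text{ for all }j\}.$$
For a window $P$, let $T(P)=\{t\in[0,R):p(t)\in P\}$.

The clock is nondecreasing and less than $L$. So each $T(P)$ is a possibly empty interval, and the intervals of one level partition $[0,R)$.

**Lemma 7.** Let $P=[a,b)$ be a window of level $i$.

1. If $i\le w$ and $t\in T(P)$, then lane $i$ is active at $t$ if and only if the segment of $P$ has an unfinished vertex. In that case, the eligible vertex is in this segment.
2. The times in $T(P)$ at which no vertex waits have total length at most $|P|$.

*Proof.* (1) Since $p(t)\ge a$, we have $q_j(t)\ge d_j(a)$ for all $j$. So the earlier segments of lane $i$ and all outside predecessors of the segment of $P$ have finished. The first unfinished vertex of this segment, if there is one, is eligible.

Any later nonempty segment of lane $i$ belongs to a window starting at some $a'>p(t)$. Then $q_j(t)<d_j(a')$ for some $j$, so the first vertex of that segment has an unfinished predecessor.

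(2) Suppose no vertex waits at $t$, and let $\delta>0$ be small. An active lane $j$ is executing, so
$$q_j(t+\delta)\ge q_j(t)+\delta\ge d_j(p(t)+\delta).$$
By part 1, an inactive lane $j$ has finished the segment of its window containing $p(t)$, so $q_j(t)\ge d_j(p(t)+\delta)$. Hence $p(t+\delta)\ge p(t)+\delta$. The nondecreasing clock thus has right derivative at least one at all such times, and it stays in $P$ throughout $T(P)$. ∎

Let $u_i(t)$ be the number of lanes among $i,\dots,w$ that execute at time $t$, and let $\eta_i=2^{w+1-i}/K$.

**Definition 5 (Reserved Cores).** Let $P$ be a window of level $i$, and let $r$ be an integer with $0\le r\le\nu(P)$. We say that $r$ cores are *reserved* for $P$ if, at every time in $T(P)$, at most $m-r$ of the lanes $1,\dots,i-1$ are active.

The next lemma is the key step. It bounds the executed workload together with the time for which reserved cores go unused.

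**Lemma 8.** Let $P$ be a window of level $i\le w+1$ for which $r$ cores are reserved. Then
$$\int_{T(P)}\max\{r,u_i(t)\}\,dt\le(\nu(P)+\eta_i)|P|.\tag{5}$$
If moreover $r=\nu(P)$, then
$$|T(P)|\le(1+\eta_i)|P|.\tag{6}$$

*Proof.* First let $r=0$. By Lemma 7(1), during $T(P)$ the lanes $i,\dots,w$ execute only segments of $P$ and its descendants. So (5) follows from Lemma 2(3). If also $\nu(P)=0$, these lanes are inactive. Then at most $m$ lanes are active, no vertex waits, and (6) follows from Lemma 7(2). In particular, the lemma holds for $i=w+1$.

We continue by downward induction on $i$. Let $i\le w$ and $r\ge1$. In this case (5) implies (6), so we only prove (5). Write $\eta=\eta_{i+1}$. Let $x(t)\in\{0,1\}$ indicate whether lane $i$ executes, so that $u_i=x+u_{i+1}$. We use three observations.

- **(a)** By Lemma 7(1), once lane $i$ is inactive in $T(P)$, it stays inactive for the rest of $T(P)$. Also, $\int_{T(P)}x\,dt\le c_P$.
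- **(b)** For every child $Q$ of $P$, $r-1$ cores are reserved. Indeed, $r-1\le\nu(Q)$, and lane $i$ adds at most one active lane.
- **(c)** If lane $i$ is inactive throughout $T(Q)$ and $r\le\nu(Q)$, then $r$ cores are reserved for $Q$. The induction hypothesis then gives
$$\int_{T(Q)}\max\{r,u_i\}\,dt\le(\nu(Q)+\eta)|Q|.$$

**Case 1:** $r=\nu(P)$, and lane $i$ is inactive at some time when the clock is in the head of $P$.

A child $Q$ in the head has load $r-1$. By (b), both (5) and (6) apply to it, so
$$\int_{T(Q)}\max\{r,u_i\}\,dt\le|T(Q)|+\int_{T(Q)}\max\{r-1,u_{i+1}\}\,dt\le(r+2\eta)|Q|.$$
A child $Q$ in the tail has load $r$, and lane $i$ is inactive throughout $T(Q)$ by (a). By (c), it contributes at most $(r+\eta)|Q|$. Summing over the children gives (5), since $2\eta=\eta_i$.

**Case 2:** Case 1 does not hold.

If lane $i$ is inactive at some time in $T(Q)$ for a child $Q$, then either $r<\nu(P)$ or $Q$ lies in the tail. In both situations, $r\le\nu(Q)$. So (c) covers every child with nonempty $T(Q)$ throughout which lane $i$ is inactive.

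For the remaining children, we use (b) and the inequality
$$\max\{r,u_i\}\le x+\max\{r-1,u_{i+1}\}+\chi,$$
where $\chi(t)=1$ if $x(t)=0$ and $u_{i+1}(t)<r$, and $\chi(t)=0$ otherwise.

When $\chi(t)=1$, at most $(m-r)+(r-1)$ cores are busy. So no vertex waits, and lane $i$, which is not executing, is inactive. By (a), at most one of the remaining children has a time at which lane $i$ is inactive. By Lemma 7(2) and Lemma 2(2), $\chi$ contributes at most $|P|/K$ in that child.

Summing over all children $Q$ and using Lemma 2(2), we obtain
$$\int_{T(P)}\max\{r,u_i\}\,dt\le c_P+\sum_Q(\nu(Q)+\eta)|Q|+\frac{|P|}{K}=\Big(\nu(P)+\eta+\frac1K\Big)|P|.$$
Since $1/K\le\eta$, this gives (5). ∎

**Lemma 9.** For every $m\ge1$, $R(H,m)\le LB(\ell,m)+2^wL/K$.

*Proof.* For a window $P$ of level 1, $r=\min\{m,\nu(P)\}\ge1$ cores are reserved. By (5),
$$|T(P)|\le\big(\max\{1,\nu(P)/m\}+\eta_1\big)|P|.$$
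We sum this over the level-1 windows and use Lemma 2(4).

If $m\ge C/L$, then $\nu(P)\le m$ for all $P$, so $R\le L+\eta_1L$. Otherwise, $\nu(P)\ge m$ for all $P$. Since $\sum_P\nu(P)|P|=C$, we then have $R\le C/m+\eta_1L$. ∎

### C. The Main Theorem

Lemmas 5, 6 and 9 with $K=\lceil2^w/\epsilon\rceil$ give the main result.

**Theorem 2.** For every profile $\ell=(\ell_1,\dots,\ell_w)$ and every $\epsilon>0$, there is a DAG task $H$ with profile $\ell$ and at most $w(2\lceil2^w/\epsilon\rceil)^w$ vertices such that, for all $m\ge1$,
$$R(H,m)\le(1+\epsilon)\max\Big\{len(H),\frac{vol(H)}m\Big\}\qquad\text{and}\qquad R(H^{rev},m)=B(\ell,m).$$

**Remark on preemption.** The sequence of Lemma 6 is needed only for $m<w$, since otherwise $F=0$. For each of these finitely many $m$, use the further cuts of Definition 2 to divide every vertex into one piece per uninterrupted run. All these sequences then become non-preemptive. So Theorem 2 also holds, with more vertices, when only non-preemptive schedulers are counted.

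**Remark on early completion.** Lemma 9 covers all execution times. The sequence of Lemma 6 uses early completion only when $0<F<\ell_2$.

## VI. The Limits of Multi-Path Bounds

A function $X(G,m)$ is a *safe bound* if $X(G,m)\ge R(G,m)$ for all $G$ and $m$. This section applies Theorem 2 to two classes of safe bounds, and then gives a smaller example.

### A. Bounds Computed from the Profile

**Theorem 3.** Fix a profile $\ell$ and a number of cores $m$. Every value $\rho$ with $LB(\ell,m)<\rho\le B(\ell,m)$ is the worst-case response time of some task with profile $\ell$. Every safe bound that depends only on the profile and on $m$ is at least $B(\ell,m)$.

*Proof.* Choose $\epsilon$ in Theorem 2 so that $R(H,m)\le\rho$. Then choose $\tau\in[0,1]$ with $\tau R(H,m)+(1-\tau)B(\ell,m)=\rho$.

Scale the WCETs of $H$ by $\tau$ and those of a copy of $H^{rev}$ by $1-\tau$. Make every vertex of the first task a predecessor of every vertex of the second. Both $W_k$ and $R$ are additive under this composition, so the result has profile $\ell$ and worst-case response time $\rho$.

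The second statement follows by applying the safe bound to $H^{rev}$. ∎

Thus, for every profile, no better formula than (1) exists. The profile also gives no lower bound on the worst-case response time beyond the trivial one.

### B. Bounds Unchanged by Reversal

**Definition 6 (Symmetric Bound).** A safe bound $X$ is symmetric if $X(G,m)=X(G^{rev},m)$ for all $G$ and $m$.

Graham's bound and the multi-path bound are symmetric. So is every safe bound that is determined by $m$, the WCETs, and the set of vertex pairs in which neither is an ancestor of the other. Such a bound may inspect all generalized paths, all antichains and all their intersections.

**Theorem 4.** Let $X$ be a symmetric bound. For every profile $\ell$ and every $m$,
$$\sup_{G\text{ with profile }\ell}\frac{X(G,m)}{R(G,m)}\ \ge\ \frac{B(\ell,m)}{LB(\ell,m)},\tag{7}$$
with equality for the multi-path bound. For every $m$,
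$$\sup_G\frac{X(G,m)}{R(G,m)}\ \ge\ 2-\frac1m,\tag{8}$$
with equality for both the multi-path bound and Graham's bound.

*Proof.* For the task of Theorem 2,
$$X(H,m)=X(H^{rev},m)\ge R(H^{rev},m)=B(\ell,m).\tag{9}$$
Letting $\epsilon$ tend to $0$ gives (7).

Inequality (8) is trivial for $m=1$. For $m\ge2$, take $\ell_1=m$ and $\ell_2=\dots=\ell_{m+1}=m-1$. Then $C=m^2$ and $LB(\ell,m)=m$. Every fraction in (1) equals $m-1$, so $B(\ell,m)=2m-1$, and (7) gives (8). The equalities follow from (2). ∎

A symmetric bound may improve on the multi-path bound for individual tasks. Theorem 4 says that it cannot improve the worst case within any profile. The profile used for (8) has $F=\ell_2$. By the two remarks above, (8) therefore remains true for non-preemptive scheduling with all execution times equal to the WCETs.

In federated scheduling [14], a bound $X$ allocates to a task with deadline $D$ the least $m$ such that $X(G,m)\le D$.

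**Theorem 5.** For every profile $\ell$ and every $D>L$, there is a task with profile $\ell$ that meets deadline $D$ on $\lfloor C/D\rfloor+1$ cores under every work-conserving scheduler, but to which no symmetric bound allocates fewer cores than the multi-path bound does. In particular, for every $n$ there are a task and a deadline for which two cores suffice, while every symmetric bound requires more than $n$.

*Proof.* For $m=\lfloor C/D\rfloor+1$, we have $LB(\ell,m)<D$. So $R(H,m)\le D$ when $\epsilon$ is small. Since (9) holds for all numbers of cores, the first statement follows.

For the second statement, take $\ell_1=n$, $\ell_2=\dots=\ell_{n+1}=1$ and $D=n+\frac12$. Then $\lfloor C/D\rfloor+1=2$. For $m\le n$, every fraction in (1) is $(n-j)/(m-j)\ge1$, so $B(\ell,m)>D$. ∎

### C. A Task of Polynomial Size

The tasks of Theorem 2 can be very large, and we do not know whether this is necessary. A slightly weaker form of (8) holds for small tasks.

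**Theorem 6.** Let $m\ge1$ and $N=\lfloor\sqrt m\rfloor$. There is a task $G$ with $(m+1)N$ vertices of unit WCET such that $R(G,m)\le N+3$ and $R(G^{rev},m)\ge2N$. Hence every symmetric bound satisfies $X(G,m)/R(G,m)\ge2-6/(N+3)$.

*Proof.* The task has $N$ layers. For each $k\in\{1,\dots,N\}$, it has $N$ disjoint *side paths* of length $k$, whose $j$-th vertices lie in layer $j$. Each layer has at most $N^2\le m$ side vertices. Fill each layer with *main vertices* up to a total of $m+1$ vertices. Make every main vertex a successor of all vertices in the previous layer.

**The reversed task.** Process the layers from last to first. In each layer, execute all vertices except one main vertex for one time unit, and then execute this main vertex alone. All vertices of lower layers are its descendants in $G^{rev}$, so the sequence is work-conserving. Its response time is $2N$.

**The original task.** Call a time a *$k$-time* if $k$ is the lowest layer with an unfinished vertex. At a $k$-time, the eligible vertices are main vertices of layer $k$ and at most one vertex from each side path of length at least $k$. There are at most $m+1$ of them. So at most one vertex waits. If one does, then all these main vertices and all these side paths are unfinished.

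Fix a main vertex of layer $k$ and the last vertex of a side path of length $k$. Whenever a vertex waits at a $k$-time, both are eligible, and at least one of them executes. So waiting at $k$-times lasts at most $2$ in total, and all waiting lasts at most $2N$.

Hence one of the $N$ side paths of length $k$ waits for at most $2$ in total. No edge enters a side path from outside, so this path finishes by time $k+2$. After that, no vertex waits at a $k$-time.

If no vertex ever waits, the response time is at most $N$. Otherwise, let $k$ be the largest index such that a vertex waits at some $k$-time. All waiting ends by time $k+2$, and at that point only layers $k,\dots,N$ can be unfinished. Without waiting, they take at most $N-k+1$ more time units. So the response time is at most $N+3$. ∎

## VII. Conclusion

This paper determines what the profile of a DAG task says about its worst-case response time under work-conserving scheduling on identical cores. For every profile, there is a task whose response time never exceeds the trivial lower bound by more than an arbitrarily small amount, and whose reverse attains the multi-path bound. The multi-path bound is therefore the best safe function of its inputs. Its worst-case ratio to the exact worst-case response time is nevertheless $2-1/m$, and a safe bound with a smaller ratio must use the direction of the edges.
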